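# Deep Tensorized Graph Neural Networks Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensorized graph neural network (tGNN) of Hua, Rabusseau and Tang pools a neighborhood by multiplying linear features of its nodes. Stacking such layers gives functions of very high degree and exponential tensor rank, and it has been unclear whether they can be learned from data. We show that random normalized tGNNs of any fixed depth, with linear activations, are learnable in polynomial time. The learner sees Gaussian features at the leaves of a computation tree and one label at its root. It recovers every weight of every layer to any inverse-polynomial accuracy. The neighborhood size and the input dimension may range from polylogarithmic to polynomial in the width. On the same networks, correlational query algorithms, the usual model of gradient descent on the squared loss, need exponential resources. The key fact is that the logarithm of the label reveals the distribution of the direction of a backpropagated gradient.

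## 1 Introduction

A graph neural network (GNN) builds a node's representation by repeatedly pooling those of its neighbors. Hua, Rabusseau and Tang [1] proposed pooling by products, using a symmetric CP decomposition to keep the number of parameters small. They proved that this CP layer represents every permutation-invariant multilinear polynomial. They also noted that equally expressive architectures may differ in how easily they are learned. They did not pursue that question theoretically.

The question is hardest for deep networks. With $L$ layers and $k$ neighbors per node, a multilinear tGNN is a tensor of order $k^L$. It is orthogonal to every polynomial of lower degree, so linear regression faces $F^{k^L}$ monomials when the input dimension is $F$. Its CP rank is exponential, so low-rank recovery methods do not apply. The hidden layers receive no supervision.

We show that these networks can nevertheless be learned, one layer at a time. Each fixed depth costs only a polynomial, even when the degree $k^L$ is polynomially large.

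**Summary of Contributions.** We give a polynomial-time algorithm that recovers all weights of any deep tGNN satisfying three explicit regularity conditions (Theorem 1). We prove that random normalized networks satisfy them (Theorem 2). We also show that these networks have exponential CP rank and are hard for correlational queries (Theorem 3). To our knowledge, this is the first polynomial-time guarantee for learning multilayer product-pooling networks of growing degree from random examples.

## 2 Preliminaries

### 2.1 Notation

We write $\odot$ for the entrywise product, $\bar u=u/\|u\|$, and $u_I$ for the restriction of $u$ to the coordinates in $I$. The sine of the angle between two nonzero vectors is $\operatorname{dist}(u,v)$, which is a metric on lines. Tensors carry the Frobenius norm and matrices the operator norm.

The width $R$ is our asymptotic parameter, and $\Lambda=\log R$. We set $\sigma^2=\pi^2/8$, the variance of $\log|z|$ for $z\sim N(0,1)$.

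### 2.2 CP Layers and Deep tGNNs

When each node samples $k$ neighbors and the samples do not overlap, $L$ rounds of message passing unroll into a complete $k$-ary tree. We put the leaves at level $0$ and give them independent features $h\sim N(0,I_F)$. A node $v$ at level $l$, and finally the output, are computed by

$$h_v=\bigodot_{c\text{ child of }v}W_l^\top h_c,\qquad y=\langle m,h_{\rm root}\rangle .$$

Here $W_1\in\mathbb R^{F\times R}$, $W_2,\dots,W_L\in\mathbb R^{R\times R}$ and $m\in\mathbb R^R$. This is the homogeneous CP layer of [1] with linear activations, each output matrix being absorbed into the next layer. We denote column $r$ of $W_l$ by $w_{l,r}$.

### 2.3 Normalized and Random Networks

For a node at level $l-1$ with representation $h$, define the *log-responses*

$$\xi^{(l)}_r=\log|\langle w_{l,r},\bar h\rangle|,\qquad r\in[R].$$

Pooling raises the scale of each column to the power $k$, so scales need to be controlled. A network is *normalized* if $\mathbb E\,\xi^{(l)}_r=0$ for all $l$ and $r$.

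A *random tGNN* is obtained by drawing $m$ and matrices $G_1,\dots,G_L$ with independent $N(0,1)$ entries. Working upward, we rescale the columns of each $G_l$ by positive numbers to get a normalized $W_l$.

## 3 Meaning of Learning a Deep tGNN

An example consists of the leaf features of one tree and its label $y$. The learner knows $F,R,k,L$ and receives independent examples. It cannot choose inputs or observe hidden nodes.

Two operations preserve both the function and the normalization. One may permute the columns of $W_l$ together with the rows of $W_{l+1}$, where $W_{L+1}=m$. One may also negate a column and multiply the corresponding row by $(-1)^k$.

We say that a network is *learned to accuracy $\varepsilon$* if two things hold:

- Up to these operations, the output satisfies $\|\hat W_l-W_l\|\le\varepsilon$ for all $l\le L+1$.
- Its prediction on a fresh tree satisfies $|\hat y-y|\le\varepsilon|y|$ with probability at least $1-\varepsilon$.

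Time is counted in operations on real numbers, including elementary functions and Gaussian sampling.

## 4 Learning from the Logarithm of the Label

### 4.1 Motivation and Method

Fix a leaf with feature $x$, and let $v_0,\dots,v_L$ be its path to the root. Let $d_l$ be the entrywise product of $W_l^\top h_c$ over the $k-1$ siblings $c$ of $v_{l-1}$. The vectors $x,d_1,\dots,d_L$ are independent. Backpropagation gives

$$u_{L+1}=m,\qquad u_l=W_l(d_l\odot u_{l+1}),\qquad y=\langle u_1,x\rangle. \tag{1}$$

The algorithm rests on three observations.

1. **The label reveals gradient directions.** In $\log|y|=\log\|u_1\|+\log|\langle\bar u_1,x\rangle|$, the first term is independent of $x$ and has polynomial variance. Correlating with Hermite polynomials in $x$ gives the even moments of $\bar u_1$, at any depth.

2. **Gradients point along columns.** A long product usually has one dominant coordinate, so $u_l$ is usually almost parallel to a column of $W_l$. The columns of $W_1$ are therefore heavy approximate atoms of the law of $\bar u_1$.

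3. **Ties make known layers transparent.** A dominant coordinate in $d_l$ hides the direction of $u_{l+1}$. With inverse-polynomial probability, however, a prescribed constant-size set $I$ of coordinates ties for the lead in all of $d_1,\dots,d_l$. Once $l$ layers are known, we can select such examples. On them, $u_1$ is essentially a known, polynomially conditioned linear image of $(u_{l+1})_I$.

To learn the next layer, we glue these low-dimensional views into candidate columns. We then test each candidate by reweighting the examples toward those where it responds strongly.

**Complexity Analysis.** Each step uses polynomially many estimates, all of inverse-polynomial accuracy. Moment tensors of logarithmic order occur only for the first layer, where they are stored implicitly. The exponent depends on the depth, and we have not optimized it.

### 4.2 Theoretical Analysis

The following conditions rule out severe cancellation, correlated units and degenerate weights.

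**Definition 1.** Let $A\ge1$. A normalized tGNN with $\Lambda^{100}\le k,F\le R^A$ is *$A$-regular* if:

- **(R1)** Every column $w$ of $W_1,\dots,W_{L+1}$, with input $h$, satisfies $\|w\|\le R^A$ and $\mathbb E|\langle w,\bar h\rangle|^{-1/2}\le R^A$.
- **(R2)** For $l\le L$, the covariance matrix of $\xi^{(l)}$ is entrywise within $\Lambda^{-2}$ of $\sigma^2I$.
- **(R3)** Distinct columns of $W_1$ have absolute cosine at most $1/\Lambda$. For $2\le l\le L+1$, every square submatrix of $W_l$ of order at most $70$ has least singular value at least $R^{-A}$. For $2\le l\le L$ and every $c$ with at most $2R^{1/4}$ nonzero entries, at most $R^{1/2}$ entries of $W_lc$ have magnitude below $R^{-A}\|c\|$.

Our main result is that regularity suffices for efficient learning.

**Theorem 1.** *For every $L$ and $A$ there is an algorithm, using $R^{O_{L,A}(1)}$ examples and time, that learns every $A$-regular tGNN of depth $L$ to accuracy $R^{-A}$ with probability $1-o(1)$.*

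The next theorem shows that the conditions are typical.

**Theorem 2.** *For every $L$ and $A\geq 1$ there is $A'\geq A$ such that, if $\Lambda^{100}\le k,F\le R^A$, a random tGNN of depth $L$ is $A'$-regular with probability $1-o(1)$.*

Together, the two theorems show that **random tGNNs of every fixed depth are learnable in polynomial time**. This includes networks much wider than their input dimension or their neighborhoods.

One may ask whether a shallow representation or the squared loss would have sufficed. A *correlational query* with tolerance $\tau$ submits a function $g$ of the leaves with $\mathbb Eg^2\le1$. It receives $\mathbb E[gy]/(\mathbb Ey^2)^{1/2}$ up to an adversarial error $\tau$. For any architecture, gradients of the squared loss depend on the labels only through such correlations.

**Theorem 3.** *Consider a random tGNN as in Theorem 2, with $R$ large.*

*(a) With probability $1-o(1)$, its coefficient tensor has CP rank at least $R^{k^{L-1}}$.*

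*(b) Against a suitable oracle, an algorithm making $Q$ correlational queries finds a vector of absolute cosine at least $1/2$ with some column of $W_1$ with probability at most $(1+Q/\tau^2)\,e^{-c\min(F,k^L)}$. Here $c>0$ is absolute.*

## 5 Related Work and Discussion

**Product Pooling.** Deep product networks were analyzed as hierarchical tensor decompositions in [2], and product-aggregation GNNs in [3]. Like [1], these works concern expressive power. Theorem 3(a) is the matricization argument of [2]. Theorem 3(b) is a standard near-orthogonality argument in the tradition of [4].

**Tensor Recovery.** Efficient recovery from random rank-one measurements has been studied at small fixed order, for example in [5]. Information-theoretic bounds for low-rank symmetric tensors appear in [6]. When the learner may choose its inputs, multiplicity automata methods apply to models like ours [7]. Our setting has growing order, exponential rank and only random examples.

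**Learning Deep Networks.** Guarantees are known for GNNs with one hidden layer [8]. The algorithm of [9] for deep ReLU networks is exponential in the number of units. The algorithm of [10] for random constant-depth networks is polynomial for each fixed error, but does not recover weights. Polynomial-time layerwise recovery is known for sparse generative networks [11] and random hierarchy models [12]. There the hierarchy generates the inputs, whereas our inputs are independent of the weights.

**Techniques.** Transforming labels to bypass correlational lower bounds is an established idea [13, 14]. Stein's identity is used to expose the first layer of a deep network in [15]. Peeling layers by probing gradients is used, with chosen inputs, in [16]. Lemma 5 combines the implicit moment subspaces of [17, 18] with the random product reweighting of [19]. The complex representation of Hermite tensors is classical and is used algorithmically in [20]. We believe that the use of log-labels and ties to read deep gradients from random examples is new.

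## 6 Conclusion and Future Work

Deep product pooling can be learned efficiently from root labels alone, despite its high degree and rank. Our result is limited to linear activations without biases, Gaussian features on trees, and at least polylogarithmic neighborhood size. Its exponents are far too large for direct use, and we report no experiments. Constant neighborhood size with growing depth remains open. It would also be useful to know whether gradient descent on a logarithmic loss achieves a similar guarantee.

## A Proof of Theorem 1

Throughout, $L$ and $A$ are fixed and $R$ is large. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the accuracy exponents $K,K'$. A quantity is *negligible* if it is $R^{-\omega(1)}$. We write $u\approx w$ if $\operatorname{dist}(u,w)\le e^{-\Lambda^2/2}$. The function $\operatorname{clip}$ truncates to $[-\Lambda^2,\Lambda^2]$.

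### A.1 Competition Between Units

Fix a layer $l$ and write $\xi=\xi^{(l)}$. Let $Z$ be a sum of $k-1$ or $k$ independent copies of $\xi$. Up to a shift common to all coordinates, $Z$ is $\log|d_l|$ or $\log|h_v|$, respectively.

By (R1), $\mathbb P(|\xi_r|\ge t)\le R^Ae^{-t/2}$ for $t>A\Lambda$. Together with (R2), this gives $\mathbb E|\xi_r|^3\le C\Lambda$. It also lets us condition every copy on $\|\xi\|_\infty\le\Lambda^2$, which changes means, covariances and probabilities negligibly. We do so in all concentration arguments.

Reweighting a child by a density $1+O(\Lambda^{-40})$ keeps the covariance entrywise within $2\Lambda^{-2}$ of $\sigma^2I$. In particular, $\operatorname{Var}(\xi_r-\xi_s)\le2.5$. Under any such law, and for $\theta\le\Lambda^{-40}$, Bernstein's inequality gives

$$\mathbb E(\xi_r-\xi_s)\ge0.99\,\theta\quad\Longrightarrow\quad \mathbb P(Z_r-Z_s\le\theta k/4)\le e^{-\theta^2k/12}. \tag{2}$$

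Call a function $\psi$ of a child's subtree *admissible* if $|\psi|\le\Lambda^2$ and $\operatorname{Var}\psi\le3$. Put $\theta_0=\sqrt{24\Lambda/k}$. The *tilted law* $\mathbb P_\psi$ reweights each sibling contributing to $d_l$ by $(1+\theta_0\psi)/(1+\theta_0\mathbb E\psi)$. Thus $\psi=0$ gives the original law. The total weight $\omega$ satisfies

$$\mathbb E\omega^2\le R^{(24+o(1))\operatorname{Var}\psi}. \tag{3}$$

**Lemma 1 (few leaders).** *Fix offsets $b_r\in[-\infty,\infty)$, not all infinite, and let*

$$S=\{r:Z_r+b_r\ge\max_s(Z_s+b_s)-\Lambda^2\}.$$

*For every fixed $j$ and admissible $\psi$, we have $\mathbb E_\psi\binom{|S|}{j}\le1+\Lambda^{-20}$. Consequently,*

$$\mathbb P_\psi(|S|\ge2)\le\Lambda^{-20},\qquad \mathbb P_\psi(|S|>R^{1/4})=O(R^{-32}).$$

*Proof.* Fix $J\subset[R]$ of size $j$. Let $\varphi=\sum_{r\in J}(\xi_r-\mathbb E_\psi\xi_r)$ and $\theta=k^{-3/4}$. Define $\mathbb Q$ by further reweighting each child by $1+\theta\varphi$. Couple the two laws maximally, child by child, so that each child changes with probability $O(\theta)$.

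The change in $\xi_s$ has mean $\theta\operatorname{Cov}(\varphi,\xi_s)$. This is at least $\theta$ for $s\in J$ and at most $\theta/10$ otherwise. The change is bounded by $2\Lambda^2$ and has variance $O(\theta\Lambda^4)$. By Bernstein's inequality, the total change in every $Z_s$ is within $\theta k/10$ of its mean, except with negligible probability.

Let $E_J$ be the event that all coordinates of $Z+b$ in $J$ strictly exceed all the others. Since $\theta k\ge\Lambda^{25}$, the coupling gives $\mathbb P_\psi(J\subset S)\le\mathbb Q(E_J)+\text{negl}$.

The likelihood ratio $d\mathbb Q/d\mathbb P_\psi$ is at most $\exp(\theta\sum_c\varphi_c)$. Under $\mathbb Q$, Hoeffding's inequality gives $\sum_c\varphi_c\le O(\theta k)+\sqrt k\Lambda^3$, except with negligible probability. Hence

$$\mathbb P_\psi(J\subset S)\le(1+O(\Lambda^{-22}))\,\mathbb P_\psi(E_J)+\text{negl}.$$

The events $E_J$ are disjoint, so summing over $J$ proves the first claim. Taking $j=1$ and $j=128$ gives the other two. ∎

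**Lemma 2 (prescribed ties).** *Let $2\le|I|\le70$. With probability at least $R^{-C}$, the coordinates of $Z$ in $I$ lie within $C\Lambda$ of each other and exceed all other coordinates by $\sqrt k$.*

*Proof.* By (R2), there is a centered linear combination $\varphi$ of $(\xi_r)_{r\in I}$, with bounded coefficients, such that $\operatorname{Cov}(\varphi,\xi_r)=1$ for all $r\in I$. Its covariance with every other coordinate is $o(1)$. Let $\mathbb Q$ reweight each child by $1+\theta\varphi$, where $\theta^2k=M\Lambda$ and $M$ is a constant chosen below.

Fix $r_0\in I$. Under $\mathbb Q$, the vectors $(\xi_r-\xi_{r_0})_{r\in I\setminus r_0}$ are the steps of a walk in constant dimension. They have negligible mean, covariance eigenvalues in $[1,C]$, and third moment at most $C\Lambda$.

We use the Berry–Esseen theorem [21]. For $n$ centered i.i.d. steps $Y$ with identity covariance in fixed dimension, the Gaussian approximation has error $O(\mathbb E\|Y\|^3/\sqrt n)$ on every convex set. It yields $n_0=C\Lambda^2$ with the following property. For $n_0\le n\le k$, a walk started within $2\sqrt n$ of the origin ends, after $n$ steps, within $\sqrt n$ of the origin with probability at least $c$.

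Split the steps into blocks by repeatedly taking half of those remaining, until at most $4n_0$ remain. These form the last block. There are $O(\log k)$ blocks, each at least a quarter as long as its predecessor. So the walk ends within $C\Lambda$ of the origin with probability at least $k^{-C}\ge R^{-CA}$, where $C$ does not depend on $M$.

By (2), the margin $\sqrt k$ fails with probability at most $70R^{1-M/12}$. For large $M$, the desired event $E$ therefore has $\mathbb Q(E)\ge R^{-C}$. Finally, Cauchy–Schwarz gives

$$\mathbb P(E)\ge\mathbb Q(E)^2/\mathbb E(d\mathbb Q/d\mathbb P)^2\ge\mathbb Q(E)^2R^{-CM}.\qquad∎$$

**Lemma 3 (gradients and columns).** *Let $l\le L$, let $\psi$ be admissible for layer $l$, and put $p_0=R^{-30}$.*

*(a) With $\mathbb P_\psi$-probability $1-o(1)$, we have $u_l\approx w_{l,r}$ for some $r$.*

*(b) If $\operatorname{Var}(\psi-\xi_r)\le1/100$, then $\mathbb P_\psi(u_l\approx w_{l,r})=1-o(1)$.*

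*(c) For every $r$, we have $\mathbb P(u_l\approx w_{l,r})\ge p_0$.*

*(d) With probability $1-O(R^{-32})$, $u_l$ is proportional to $W_lc+e$, where $\|c\|_\infty=1$, $c$ has at most $R^{1/4}$ nonzero entries, and $\|e\|$ is negligible.*

*Proof.* Condition on $u_{l+1}$ and apply Lemma 1 with $b=\log|u_{l+1}|$. By (1), this gives (a) and (d). Here $u_{l+1}\neq0$ almost surely by downward induction: it is a polynomial in the leaves, and (a) for layer $l+1$ shows that this polynomial is nonzero.

For (b), condition (R2) gives $\operatorname{Cov}(\psi,\xi_r-\xi_s)\ge1$ for $s\ne r$. By (2) with $\theta=\theta_0$, coordinate $Z_r$ leads all others by $\sqrt k$ with probability $1-o(1)$. By (R3), and by (a) for layer $l+1$ if $l<L$, the magnitudes of the entries of $u_{l+1}$ are within a factor $R^C$ of each other with probability $1-o(1)$. On both events, $u_l\approx w_{l,r}$.

For (c), apply (b) to $\psi=\operatorname{clip}\xi_r$. By (3), $\mathbb E\omega^2\le R^{29.8}$, and Cauchy–Schwarz gives the claim. ∎

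### A.2 Reading Gradients from Labels

**Lemma 4.** *Let a weight $\omega$ and a unit vector $v$ be efficiently computable functions of the leaves other than $x$, with $\mathbb E\omega^2\le R^{O(1)}$. The following can be estimated in polynomial time, with any inverse-polynomial error and failure probability.*

*(a) $\mathbb E[\omega\langle v,\bar u_1\rangle^{2j}]$ and $\mathbb E[\omega\langle v,\bar u_1\rangle^{2j-1}\bar u_1]$, for $1\le j\le R^{O(1)}$.*

*(b) $\mathbb E[\omega\langle\mathcal T,\bar u_1^{\otimes2j}\rangle]$, for $1\le j=O(\Lambda)$ and any unit tensor $\mathcal T$ such that $z\mapsto\langle\mathcal T,z^{\otimes2j}\rangle$ is efficiently computable on $\mathbb C^F$.*

*Proof.* Let $g\sim N(0,I_F)$ be independent, and put $H_{\mathcal T}(x)=\mathbb E_g\langle\mathcal T,(x+\mathrm ig)^{\otimes2j}\rangle$. This is the Hermite polynomial with coefficient tensor $\mathcal T$. For unit $\mathcal T$, it has mean zero and second moment at most $(2j)!$. Without the average over $g$, the second absolute moment is at most $4^j(2j)!$.

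Integrating out the directions orthogonal to $u_1$ gives

$$\mathbb E_x\big[\log|y|\,H_{\mathcal T}(x)\big]=\gamma_j\langle\mathcal T,\bar u_1^{\otimes2j}\rangle,\qquad \gamma_j=\mathbb E\big[\log|z|\,\mathrm{He}_{2j}(z)\big].$$

Differentiating $\mathbb E[|z|^s\mathrm{He}_{2j}(z)]=s(s-2)\cdots(s-2j+2)\,\mathbb E|z|^s$ at $s=0$ gives $\gamma_j=(-2)^{j-1}(j-1)!$. Hence $(2j)!/\gamma_j^2\le4j^2$.

Next, $\log|y|$ has polynomial fourth moment. Indeed, $\log\|h_v\|$ differs from $\sum_c\log\|h_c\|$ by at most $\Lambda+\sum_c\|\xi(c)\|_\infty$, and (R1) controls both these terms and the output layer.

Let $Y$ be $\log|y|$ truncated to $[-M,M]$. Then $\|Y-\log|y|\|_2\le R^C/M$. So the estimator $\omega YH_{\mathcal T}(x)/\gamma_j$ has bias at most $2j\|\omega\|_2R^C/M$ and second moment at most $4j^2M^2\mathbb E\omega^2$. Take $M$ polynomially large, average, and apply Chebyshev's inequality.

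For (a), use $\mathcal T=v^{\otimes2j}$ or $\mathcal T=v^{\otimes(2j-1)}\otimes e_i$. With $t=\langle v,x\rangle$, the polynomials are $\mathrm{He}_{2j}(t)$ and $x_i\mathrm{He}_{2j-1}(t)-(2j-1)v_i\mathrm{He}_{2j-2}(t)$. For (b), use one draw of $g$ per example, which costs a factor $4^j=R^{O(1)}$. ∎

By (3), the lemma also applies under $\mathbb P_\psi$ for any efficiently computable admissible $\psi$. The normalizer $\mathbb E\psi$ is estimated by simulation.

### A.3 The First Layer

The next lemma finds a heavy atom without any assumption on the rest of the measure.

**Lemma 5.** *Let $\mu$ be a probability measure on the unit sphere whose moments can be estimated as in Lemma 4(b). Fix a small $\delta>0$. In polynomial time one can compute a list that, with probability $1-o(1)$, contains a vector within $O(\sqrt\delta)$ of every $w$ with $\mu(\{\pm w\})\ge p_0$.*

*Proof.* Put $T=\lceil200\Lambda/\delta\rceil$, $\lambda=p_0/(4T)$ and $\epsilon=\delta p_0\lambda/(100F)$. We build matrices $U_t$ with orthonormal columns in $(\mathbb R^F)^{\otimes t}$, starting from $U_0=1$. For $t\le T$, estimate

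$$N_t=(U_{t-1}\otimes I)^\top\Big(\int u^{\otimes t}(u^{\otimes t})^\top d\mu\Big)(U_{t-1}\otimes I)$$

by a symmetric matrix $\hat N_t$ with error at most $\epsilon$. Let the columns of $Q_t$ be its eigenvectors with eigenvalue at least $\lambda$. Set $U_t=(U_{t-1}\otimes I)Q_t$ and $\Pi_t=U_tU_t^\top$.

Since $N_t\succeq0$ has trace at most one, $Q_t$ has at most $2/\lambda$ columns. We store only the matrices $Q_t$. They suffice to apply $U_t^\top$ to any product tensor in polynomial time.

*The atom survives.* Let $z=(U_{t-1}\otimes I)^\top w^{\otimes t}$ and $P=Q_tQ_t^\top$. We have $N_t\succeq p_0zz^\top$ and $\|(I-P)N_t(I-P)\|\le2\lambda$. Therefore $\|(I-P)z\|^2\le2\lambda/p_0$. Summing these losses gives $\|\Pi_tw^{\otimes t}\|^2\ge1/2$.

*Some reweighting concentrates near it.* For the analysis, put $\Sigma=(I+ww^\top)/2$ and

$$\rho_t(u)=\|(\Sigma^{1/2})^{\otimes t}\Pi_tu^{\otimes t}\|^2,\qquad \Phi_t=\int\rho_t\,d\mu,\qquad\Psi_t=\int\rho_t\operatorname{dist}(u,w)^2d\mu.$$

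Then $\Phi_0=1$ and $\Phi_t\ge p_0\langle w^{\otimes t},\Pi_tw^{\otimes t}\rangle^2\ge p_0/4$. Since $P$ is a spectral projector of $\hat N_t$, we have $PN_tP\preceq N_t+3\epsilon I$. Apply this at step $t+1$, and use $u^\top\Sigma u=1-\operatorname{dist}(u,w)^2/2$, to get

$$\Phi_{t+1}\le\Phi_t-\tfrac12\Psi_t+6\epsilon F/\lambda.$$

If $\Psi_t>\delta\Phi_t$ held for all $t<T$, then $\Phi_T\le(1-\delta/4)^T<p_0/4$. So we may fix $t<T$ with $\Psi_t\le\delta\Phi_t$.

*A random reweighting finds it.* Draw independent standard Gaussians $g_1,\dots,g_t$. Put $z=U_t^\top(g_1\otimes\cdots\otimes g_t)$ and $q(u)=\langle z,U_t^\top u^{\otimes t}\rangle$. Output the top eigenvector of $(z\otimes I)^\top\hat N_{t+1}(z\otimes I)$. This matrix is within $\epsilon\|z\|^2$ of $\int q^2uu^\top d\mu$.

Condition on $|\langle g_i,w\rangle|\ge\tau_0$ for all $i$, where the constant $\tau_0$ makes the conditional variance equal to $2$. This event has probability $c^t$, and each $g_i$ now has covariance $2\Sigma$. Let

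$$a=\int q^2d\mu,\qquad b=\int q^2\operatorname{dist}(u,w)^2d\mu+\epsilon\|z\|^2.$$

Then $\mathbb Ea=2^t\Phi_t$ and $\mathbb Eb\le2^t(\Psi_t+2\epsilon/\lambda)\le2\delta\,\mathbb Ea$. It follows that $\mathbb E[a\mathbf 1_{b<4\delta a}]\ge\mathbb Ea/2$.

Linear forms in each $g_i$ have comparable $L^4$ and $L^2$ norms. Applying Minkowski's inequality one factor at a time gives $\mathbb Ea^2\le C^t(\mathbb Ea)^2$. By Cauchy–Schwarz, $b<4\delta a$ with probability at least $C^{-t}/4$.

On that event, our matrix is within $(2\sqrt\delta+4\delta)a$ of $aww^\top$, so its top eigenvector is within $O(\sqrt\delta)$ of $w$. One trial thus succeeds with probability $R^{-O(1/\delta)}$. Repeat polynomially often for every $t<T$, and take a union bound over the at most $1/p_0$ atoms. ∎

**Lemma 6.** *For every $K$, the column directions of $W_1$ can be found to accuracy $R^{-K}$ in polynomial time, with probability $1-o(1)$.*

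*Proof.* By Lemma 3(c), moving points a negligible distance turns the law of $\bar u_1$ into a measure with mass at least $p_0$ at each $\pm\bar w_{1,r}$. This changes the relevant moments negligibly, so Lemma 5 applies.

For each listed unit vector $v$, put $\psi=\operatorname{clip}\log|\langle v,h\rangle|$, which is admissible. Estimate $\mathbb E_\psi\bar u_1\bar u_1^\top$ to accuracy $1/R$. Keep $v$ if the top eigenvalue of the estimate is at least $0.999$. For a small enough constant $\delta$, Lemma 3(b) shows that the candidate near each column is kept, and that its tilted law concentrates on that column.

Conversely, consider any kept candidate. By Lemma 3(a) and (R3),

$$\|\mathbb E_\psi\bar u_1\bar u_1^\top\|_{\rm Frob}^2\le\max_r\mathbb P_\psi(u_1\approx w_{1,r})+o(1).$$

So some column direction $w$ has tilted mass at least $0.99$, and the top eigenvector is within $0.04$ of $w$.

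Keep this tilt fixed. Given a unit $v$ with $\operatorname{dist}(v,w)\le\epsilon\le0.04$, take $j=\lfloor1/(4\epsilon^2)\rfloor$ and estimate $\mathbb E_\psi[\langle v,\bar u_1\rangle^{2j-1}\bar u_1]$. Its component along $w$ has magnitude at least $0.7$. Since $\sin\phi\cos^{2j-1}\phi\le(2j)^{-1/2}$, its orthogonal component has norm at most

$$0.01\big((2j)^{-1/2}+\epsilon\big)+\text{negl}\le0.03\,\epsilon.$$

An estimate with error $\epsilon/10$ therefore lies within distance $\epsilon/2$ of the line through $w$. Repeat $O(K\Lambda)$ times, and then remove duplicates. ∎

### A.4 Looking Through Known Layers

Hats denote quantities computed from the estimated weights.

**Lemma 7 (stability).** *For every $K$ there is $K'$ with the following property. If $\|\hat W_i-W_i\|\le R^{-K'}$ for all $i\le l$, then, with probability at least $1-R^{-K}$, all $\hat h_v$ and $\hat d_i$ up to level $l$ have entrywise relative error at most $R^{-K}$. For $l=L+1$, the same holds for $\hat y$.*

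*Proof.* By (R1) and a union bound over the tree, there is $K_1$ such that every response $|\langle w_{i,r},\bar h_c\rangle|$ is at least $R^{-K_1}$, with probability at least $1-R^{-K}$. On this event, errors of size $\epsilon$ in the weights and of relative size $\epsilon$ in the children cause relative error at most $kR^{C+K_1}\epsilon$ in the parent, provided this bound is below one. There are at most $L+1$ levels. ∎

Fix $1\le l\le L$, and write $u=u_{l+1}$ and $w_r=w_{l+1,r}$. Call $u$ *visible on $I$* if $\|u_I\|\ge R^{-C_1}\|u\|$, where $C_1$ is a large constant depending on $A$. By (R3), every $u\approx w_r$ is visible on every nonempty set.

**Lemma 8 (probing).** *There is a constant $C_2$ such that the following holds for every resolution $\eta=R^{-K}$, once layers $1,\dots,l$ are known to sufficient inverse-polynomial accuracy. Let $2\le|I|\le70$, let $\zeta\in\mathbb R^I$ be nonzero, and let $\psi$ be an efficiently computable admissible tilt for layer $l+1$, with no tilt if $l=L$. Then one can compute a score $s(\zeta)$ in polynomial time, with any inverse-polynomial failure probability, such that*

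$$s(\zeta)\ge\mathbb P_\psi\big(u\text{ is visible on }I\text{ and }\operatorname{dist}(u_I,\zeta)\le R^{-C_2}\eta\big)-p_0/10,$$

$$s(\zeta)\le\mathbb P_\psi\big(u\text{ is not visible on }I\text{ or }\operatorname{dist}(u_I,\zeta)\le\eta\big)+p_0/10.$$

*Proof.* Let $E$ be the event that, for every $i\le l$, the magnitudes of the entries of $\hat d_i$ in $I$ are within a factor $R^C$ of each other and exceed all others by a factor $e^{\Lambda^2}$. By Lemmas 2 and 7 and the independence of the levels, $\mathbb P(E)\ge R^{-C}$.

This event is observable. It depends only on the leaves below $v_l$ other than $x$, so it is independent of $u$ and of the tilt. If the known layers are accurate enough, the conclusion of Lemma 7 fails with conditional probability at most $p_0/100$ given $E$. We may assume that it holds.

Divide $d_i$ and $\hat d_i$ by $\|\hat d_i\|_\infty$, and let $D_i=\operatorname{diag}((d_i)_I)$. By (1), $u_1$ is proportional to $Bu_I+e$, where $\|e\|/\|u\|$ is negligible and

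$$B=W_1[:,I]\,D_1\,W_2[I,I]\,D_2\cdots W_l[I,I]\,D_l.$$

By (R1) and (R3), the singular values of $B$ lie in $[R^{-C},R^C]$. Its estimate $\hat B$ has any inverse-polynomial accuracy we wish. Put $v=\hat B\zeta/\|\hat B\zeta\|$. For some constant $C_3$, whenever $u$ is visible,

$$R^{-C_3}\operatorname{dist}(u_I,\zeta)-\epsilon\ \le\ \operatorname{dist}(u_1,v)\ \le\ R^{C_3}\operatorname{dist}(u_I,\zeta)+\epsilon.$$

Set $C_2=2C_3+20$, and arrange that $\epsilon\le R^{-C_2}\eta$. Take $j=\lceil R^{2C_3+1}/\eta^2\rceil$, and recall that $\langle v,\bar u_1\rangle^{2j}=(1-\operatorname{dist}(u_1,v)^2)^j$.

For visible $u$, this power is at most $e^{-R/4}$ if $\operatorname{dist}(u_I,\zeta)>\eta$. It is at least $1-p_0/100$ if $\operatorname{dist}(u_I,\zeta)\le R^{-C_2}\eta$. Let $s(\zeta)$ be an estimate of $\mathbb E_\psi[\langle v,\bar u_1\rangle^{2j}\mid E]$ with error $p_0/100$. Lemma 4(a) provides it, with $\mathbb P(E)$ estimated by simulation. ∎

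Probes see only a few coordinates at a time. The next lemma lets us match different views of the same column.

**Lemma 9.** *Let $l<L$, and let $J\subset[R]$ be a uniformly random set of size $69$. Call $u$ good if it is visible on $J$ and*

$$\operatorname{dist}(u,w_r)\le R^C\operatorname{dist}(u_J,(w_r)_J)+\mathrm{negl}\quad\text{for all }r. \tag{4}$$

*With probability $1-o(1)$ over $J$, the vector $u$ is good with probability at least $1-p_0/10$.*

*Proof.* Fix $u=W_{l+1}c$ with $c$ as in Lemma 3(d), and draw $J=(s_1,\dots,s_{69})$. By (R3), some coordinate in $J$ has magnitude at least $R^{-A}$, except with probability $O(R^{-34})$. Since $\|u\|\le R^C$, this gives visibility. It also shows that restoring the term $e$ of Lemma 3(d) changes the angles in (4) negligibly.

Fix $r$ and $s_1$, and choose $\lambda$ so that $u'=u-\lambda w_r$ vanishes at $s_1$. Apply (R3) to $c-\lambda e_r$. Except with probability $O(R^{-34})$, one of the other 68 indices $s$ has $|u'_s|\ge R^{-C}\|u'\|$.

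Looking only at coordinates $s_1$ and $s$, the Euclidean distance from $u_J$ to the line through $(w_r)_J$ is at least

$$|u'_s|\,|(w_r)_{s_1}|/\|w_r\|\ \ge\ R^{-C}\|u'\|\ \ge\ R^{-C}\|u\|\operatorname{dist}(u,w_r).$$

This gives (4). After a union bound over $r$, the total failure probability over $(u,J)$ is $O(R^{-32})$. Markov's inequality finishes the proof. ∎

**Lemma 10.** *Let $l<L$. For every $K$ there is $K'$ such that, given layers $1,\dots,l$ to accuracy $R^{-K'}$, the column directions of $W_{l+1}$ can be found to accuracy $R^{-K}$ in polynomial time, with probability $1-o(1)$.*

*Proof.* Let $\eta$ be a sufficiently small inverse polynomial, and draw $J$ as in Lemma 9. All nets below are on unit spheres of constant dimension and have mesh $R^{-C_2}\eta/2$, so they have polynomial size.

*Generating candidates.* For each $s\notin J$, probe every net point in $\mathbb R^{J\cup\{s\}}$ at resolution $\eta$, with no tilt. Retain the points of score at least $p_0/2$. By Lemma 3(c), the net point nearest to the direction of each $(w_r)_{J\cup\{s\}}$ is retained. By Lemmas 8 and 9, every retained point is within $\eta$ of $u_{J\cup\{s\}}$ for some good $u$.

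Each net point $\zeta^0$ in $\mathbb R^J$ now yields a candidate $w$. Set $w_J=\zeta^0$. For each $s\notin J$, choose the retained $\zeta$ with $\zeta_J\ne0$ that minimizes $\operatorname{dist}(\zeta_J,\zeta^0)$, and set

$$w_s=\zeta_s\langle\zeta_J,\zeta^0\rangle/\|\zeta_J\|^2.$$

Suppose that $\zeta^0$ is the net point nearest to the direction of $(w_r)_J$. Then the minimum is at most $R^C\eta$. The good vector $u$ associated with the chosen $\zeta$ is visible on $J$, so $\operatorname{dist}(u_J,(w_r)_J)\le R^C\eta$. By (4), $\operatorname{dist}(u,w_r)\le R^C\eta$. Thus $\zeta$ agrees with $w_r$ on $J\cup\{s\}$ to within $R^C\eta$. This holds for every $s$, so $\operatorname{dist}(w,w_r)\le R^C\eta$.

*Removing false candidates.* For a candidate $w$, put $\psi=\operatorname{clip}\log(|\langle\bar w,\hat h\rangle|/\|\hat h\|)$, where $\hat h$ is the estimated representation at level $l$. Discard $w$ if the estimated variance of $\psi$ exceeds $2$. Otherwise $\psi$ is admissible.

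Under this tilt, probe $w_{\{1,2,s\}}$ for every $s\ge3$ at a coarser resolution $\eta'=R^C\eta$. Keep $w$ if all these restrictions are nonzero and all their scores are at least $1/2$.

For the accurate candidate of column $r$, Lemma 7 and (R1) give $\operatorname{Var}(\psi-\xi_r^{(l+1)})=o(1)$. By Lemmas 3(b) and 8, it is kept, provided the constant in $\eta'$ is large enough.

Conversely, suppose that $w$ is kept. By Lemmas 3(a) and 8, for each $s$ some column agrees with $w$ on $\{1,2,s\}$ to within $2\eta'$. By (R3), the ratios $(w_r)_2/(w_r)_1$ of different columns differ by at least $R^{-C}$. So it is the same column for every $s$, and $w$ is within $R^C\eta'$ of it. Removing duplicates leaves one estimate per column. ∎

We can now prove Theorem 1.

*Proof of Theorem 1.* Apply Lemma 6, and then Lemma 10 for $l=1,\dots,L-1$. After each step, use the symmetries of Section 3 to align the true network with the order and signs of the estimated columns. These symmetries preserve regularity.

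Each step returns unit directions, and the normalization determines their scales:

$$\log\|w\|=-\mathbb E\log|\langle\bar w,\bar h\rangle|.$$

We estimate this by simulating the layers already learned and averaging clipped logarithms. By (R1) and Lemma 7, any inverse-polynomial accuracy is reached once the directions and the lower layers are sufficiently accurate.

For the output layer, $u_{L+1}=m$ is deterministic. For each $s\ge2$, probe a net in the coordinates $\{1,s\}$. Some net point has score at least $1/2$, and any such point determines $m_s/m_1$ to within $R^C\eta$. This gives an accurate unit direction $m'$. On one fresh example, put

$$\hat m=\frac{y}{\langle m',\hat h_{\rm root}\rangle}\,m'.$$

By Lemma 7, this recovers the scale and sign of $m$ with probability $1-o(1)$. The same lemma gives the prediction guarantee.

Each of the $L+1$ stages reaches any inverse-polynomial accuracy in polynomial time, given a suitable inverse-polynomial accuracy from the earlier stages. Choosing the exponents from the last stage backward completes the proof. ∎

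## B Proof of Theorem 2

We first show that no hidden unit wins too often.

**Lemma 11.** *Suppose that layer $l$ is normalized and satisfies (R1) and (R2). Let $q_s$ be the probability that coordinate $s$ of its output has the largest magnitude, with ties broken arbitrarily. Then $\max_sq_s\le R^{-c}$.*

*Proof.* Truncate $\xi$ as in Section A.1, and recenter it at negligible cost. With $\theta^2k=\Lambda/4$, put

$$Y=\frac1R\sum_r\prod_{c=1}^k(1+\theta\xi_r(c)).$$

Then $\mathbb EY=1$, and (R2) gives

$$\mathbb EY^2\le R^{-1}e^{2\theta^2k}+e^{2\Lambda^{-2}\theta^2k}=1+o(1).$$

So, with probability $1-o(1)$, one of the products is at least $1/2$. By Hoeffding's inequality, $\sum_c\xi_r(c)^2\ge k$ for all $r$, except with negligible probability. Using $\log(1+t)\le t-t^2/3$ for small $|t|$, we find that $M=\max_rZ_r$ is at least $\sqrt{k\Lambda}/8$ with probability $1-o(1)$.

We now use Talagrand's inequality in the form of [22]. For the maximum coordinate of a sum of $k$ independent centered vectors, with entries bounded by $b$ and of variance $O(1)$,

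$$\mathbb P(|M-\mathbb EM|\ge t)\le2\exp\Big(-\frac{ct^2}{k+b\,\mathbb EM+bt}\Big).$$

Here $b=2\Lambda^2$, and Bernstein's inequality gives $\mathbb EM\le C\sqrt{k\Lambda}$. Taking $t=\sqrt{k\Lambda}/32$ shows that $M\ge\sqrt{k\Lambda}/16$, except with probability $R^{-c}$. By Bernstein's inequality again, a fixed $Z_s$ reaches this level with probability at most $R^{-c}$. ∎

*Proof of Theorem 2.* We expose the layers in order. Each assertion below holds with probability $1-o(1)$.

*(R1).* A Gaussian column $g$ is independent of the lower layers, so $\mathbb E_g\mathbb E_h|\langle g,\bar h\rangle|^{-1/2}=O(1)$. Hence all columns of the layer satisfy $\mathbb E_h|\langle g,\bar h\rangle|^{-1/2}\le R^2$ and $\|g\|\le R^A$. By Jensen's inequality, $\mathbb E_h\log|\langle g,\bar h\rangle|\in[-4\Lambda,A\Lambda]$. The normalizing factors therefore lie in $[R^{-A},R^4]$, and (R1) follows.

*(R3).* Since these factors are polynomially bounded, it suffices to treat $G_l$ and $m$. The columns of $G_1$ have cosines $O(\sqrt{\Lambda/F})$. A Gaussian square matrix of constant order has least singular value below $\epsilon$ with probability $O(\epsilon)$. A union bound handles all submatrices of order at most 70.

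For a fixed unit $c$, the entries of $G_lc$ are independent standard Gaussians. More than $\sqrt R$ of them have magnitude below $2R^{-2}$ with probability at most $(2/R)^{\sqrt R}$. The unit vectors with at most $2R^{1/4}$ nonzero entries have an $R^{-3}$-net of size $R^{O(R^{1/4})}$. A union bound, together with $\|G_l\|\le3\sqrt R$, gives the last part of (R3).

*(R2), first layer.* The function $\log|z|$ is even. By its Hermite expansion, its values at two standard Gaussians of correlation $\rho$ have covariance in $[0,\sigma^2\rho^2]$. Also $\operatorname{Var}\log\|h\|=O(1/F)$. So the covariance of $\xi^{(1)}$ is entrywise within $O(\Lambda/F+F^{-1/2})$ of $\sigma^2I$.

*(R2), inductive step.* Lemma 1 uses only (R1) and (R2) for the layer in question. So, with probability at least $1-\Lambda^{-20}$, the output of layer $l$ satisfies $h\approx e_s$, where $s$ is its largest coordinate. On this event, $\log|\langle g_r,\bar h\rangle|$ differs negligibly from $\log|(G_{l+1})_{sr}|$. Both are $O(\Lambda^2)$, apart from negligible contributions to their moments.

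Put $\eta_{sr}=\log|(G_{l+1})_{sr}|-\mathbb E\log|z|$. Then

$$\operatorname{Cov}\big(\xi^{(l+1)}_r,\xi^{(l+1)}_t\big)=\sum_sq_s\eta_{sr}\eta_{st}-\Big(\sum_sq_s\eta_{sr}\Big)\Big(\sum_sq_s\eta_{st}\Big)+O(\Lambda^{-16}).$$

The $\eta_{sr}$ are i.i.d. and independent of $q$. They are centered, with variance $\sigma^2$ and all moments finite. By Lemma 11, $\sum_sq_s^2\le R^{-c}$.

By the Marcinkiewicz–Zygmund inequality, each of the three sums deviates from its mean by $O_j(R^{-c/2})$ in $L^j$, for every fixed $j$. Take $j$ large and apply a union bound over $r,t$. All deviations are then at most $R^{-c/4}$, which proves (R2) for layer $l+1$. ∎

## C Proof of Theorem 3

Let $n=k^{L-1}$. Expanding over the nodes at level one, the coefficient tensor is

$$\mathcal T=\sum_{r_1,\dots,r_n}c_{r_1\dots r_n}\bigotimes_{i=1}^nw_{1,r_i}^{\otimes k}.$$

Here $c_{r_1\dots r_n}$ is the output of the upper layers on the inputs $e_{r_1},\dots,e_{r_n}$. Almost surely, all these coefficients are nonzero, because a Gaussian column is almost surely not orthogonal to a given nonzero vector.

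*(a)* With probability $1-o(1)$, the columns of $W_1$ have absolute cosines at most $1/2$. Their $\lfloor k/2\rfloor$-th and $\lceil k/2\rceil$-th tensor powers are then linearly independent, since the normalized Gram matrices are diagonally dominant.

Matricize $\mathcal T$ by assigning $\lfloor k/2\rfloor$ leaves of each level-one node to the rows and the rest to the columns. In the bases formed by these tensor powers, the matrix is diagonal with $R^n$ nonzero entries. Its rank is a lower bound on the CP rank.

*(b)* Draw two independent networks, and let $f,f'$ be their functions scaled to unit $L^2$ norm. Except with probability $O(R^2e^{-F/8})$, all $2R$ first-layer columns have pairwise absolute cosines at most $1/2$.

Let $P$ and $P'$ project onto the spans of the $k$-th tensor powers of the two sets of columns. The Gram matrices give $\|PP'\|\le2R\,2^{-k}\le2^{-k/2}$. The $L^2$ inner product of multilinear functions equals the inner product of their coefficient tensors. Therefore $|\langle f,f'\rangle|\le\|PP'\|^n\le2^{-k^L/2}$.

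For any fixed query $g$, it follows that

$$\mathbb E_f\langle g,f\rangle^2\le\|\mathbb E_f\,f\otimes f\|=\big(\mathbb E\langle f,f'\rangle^2\big)^{1/2}\le e^{-c\min(F,k^L)}.$$

Let the oracle answer zero whenever this is allowed. Fix the algorithm's randomness, and consider its run when every answer is zero. By Markov's inequality, this is the actual run, except with probability $(Q/\tau^2)e^{-c\min(F,k^L)}$.

The output of that run is independent of the network. It has absolute cosine at least $1/2$ with some column of $W_1$ with probability at most $2Re^{-F/8}$. Adding the two probabilities proves the claim. ∎
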